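\documentclass[11pt,a4paper]{scrartcl}
\usepackage[square,comma,authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cc}{\mathbf c}
\newcommand{\mm}{\mathfrak m}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Revisiting the minimax risk of $K$-means clustering: the logarithm is necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well $K$ cluster centres can be learned from $n$ observations when no separation is assumed. For distributions on the unit ball of $\R^d$, we prove that the minimax excess risk of $K$-means clustering is
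\[
K^{-2/d}\,\min\Big\{1,\sqrt{K\min(d,\log K)/n}\Big\}
\]
up to universal constants, for all $n$ and all $K,d\ge3$. This closes the gap left by Bartlett, Linder and Lugosi in 1998. In particular, the rate in high dimension is $\sqrt{K\log K/n}$, and no estimator attains the classical lower bound $\sqrt{K/n}$. Our upper bounds come from PAC-Bayesian chaining. Our lower bound uses curves over finite fields to build a distribution with $\exp(\Omega(K\log K))$ exactly optimal clusterings.
\end{abstract}

\section{Introduction}
Clustering is one of the oldest tasks of unsupervised learning, and the $K$-means criterion is its most common formulation. Much of its theory assumes that the clusters are well separated. \citet{CG} point out that real clusters usually overlap, and ask for error bounds that make no use of separation. They approach this question by a PAC-Bayesian analysis of a factorisation on the Stiefel manifold, in a signal-plus-noise model. Here we answer its distribution-free form: what is the best guarantee that any clustering method can offer on bounded i.i.d.\ data?

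\subsection{Historical background}
The consistency of $K$-means goes back to \citet{Pollard}. For data in the unit ball of $\R^d$, its excess risk is at most of order $\sqrt{Kd/n}$ \citep{LLZ,Linder}, and faster rates hold under margin conditions \citep{Levrard}. The minimax problem was posed by \citet{BLL}. For $n$ large enough, they placed the minimax excess risk between constant multiples of
\begin{equation}\label{bll}
\sqrt{\frac{K^{1-4/d}}{n}}\qquad\text{and}\qquad\sqrt{\frac{d\,K^{1-2/d}\log n}{n}}.
\end{equation}
These bounds differ in the power of $K$ and in the power of $d$. \citet{Antos} improved the constant in the lower bound.

Later work sought bounds free of the dimension. \citet{BDL} obtained $K/\sqrt n$. \citet{FMN} reached $\sqrt{K/n}$ up to logarithmic factors, see also \citet{FR}. By PAC-Bayesian methods, \citet{AC} obtained $\sqrt{K\log K/n}\,\log(n/K)$. Finally \citet{CLS} proved the bound $\sqrt{K\log K/n}$.

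To our knowledge, the order of the lower bound in \eqref{bll} has never been improved, and it was unknown whether the last logarithm belongs to the problem or to the proofs. A factor $\log K$ does occur in the VC dimension of $K$-fold unions \citep{EA,CMK}. This gives no lower bound for clustering, for two reasons. The loss is Lipschitz, so the shattering would need a constant margin. Moreover, only nearly optimal sets of centres affect the excess risk, and as $n\to\infty$ only exactly optimal ones.

\subsection{Our contribution}
Our main result (Theorem \ref{main}) gives the minimax risk jointly in $n$, $K$ and $d\ge3$. Both bounds in \eqref{bll} are improved. The lower bound gains a factor $\sqrt{\min(d,\log K)}$, which is the principal novelty. In the upper bound, $K^{1-2/d}\log n$ becomes $K^{1-4/d}$. Our second result (Theorem \ref{upper}) shows that the least-squares factorisation attains this rate. In the range $d\ge\log K$ the upper bound is due to \citet{CLS}, and we give a short PAC-Bayesian proof for completeness.

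Section \ref{sec:main} states the results. Section \ref{sec:conf} builds the configuration behind the lower bound. Sections \ref{sec:low} and \ref{sec:up} contain the proofs of the two theorems.

\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the Euclidean scalar product and norm, $\Vert\cdot\Vert_F$ for the Frobenius norm, and $\mathbb B_d$ for the closed unit ball of $\R^d$. The integral of $g$ against a measure $P$ is $Pg$, and $\KL$ is the Kullback-Leibler divergence. The binary entropy in bits is $H$. The notation $A\lesssim B$ means $A\le CB$ for a universal constant $C$.

\section{Clustering without separation}\label{sec:main}
We first describe the setting and then state the two theorems.

\subsection{Model}
Let $X_1,\dots,X_n$ be independent with an unknown law $P$ on $\mathbb B_d$, and let $P_n$ be their empirical measure. A \emph{codebook} is a tuple $\cc=(c_1,\dots,c_K)$ of points of $\R^d$, called centres. Its loss at $x$ is
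\[
\ell_\cc(x)=\min_{j\le K}\Vert x-c_j\Vert^2 .
\]

\subsection{Ideal solution}
If $P$ were known, one would reach the risk $R^*(P)=\inf_\cc P\ell_\cc$. The price of not knowing $P$ is the minimax excess risk
\[
\mathcal M(n,K,d)=\inf_{\tilde\cc}\ \sup_P\ \big\{\E\,P\ell_{\tilde\cc}-R^*(P)\big\},
\]
where $\tilde\cc$ ranges over all codebooks computed from the sample.

\subsection{The factorised estimator}
Let $X=[X_1,\dots,X_n]$. A partition of the sample into at most $K$ groups $I_j$ defines a matrix $U$ with columns $1_{I_j}/\sqrt{|I_j|}$. This is a nonnegative point of the Stiefel manifold, as in \citet{CG}. Choose a partition minimising $\Vert X-XUU^t\Vert_F^2$, and let $\hat\cc$ consist of its group means, repeated if necessary. Then $\hat\cc$ minimises $P_n\ell_\cc$, and its centres lie in $\mathbb B_d$.

\subsection{The minimax error bound}
Throughout, $m=\min(d,\log K)$.

\begin{theorem}\label{main}
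There are universal constants $c,C>0$ such that for all $n\ge1$, $K\ge3$ and $d\ge3$,
\[
c\,K^{-2/d}\min\Big\{1,\sqrt{\frac{Km}{n}}\Big\}\le\mathcal M(n,K,d)\le C\,K^{-2/d}\min\Big\{1,\sqrt{\frac{Km}{n}}\Big\}.
\]
The lower bound also holds for $d=1,2$.
\end{theorem}

Thus, when $d\ge\log K$, the number of observations needed for a small excess risk $\epsilon$ is of order $K\log K/\epsilon^2$. In fixed dimension the rate is $K^{1/2-2/d}/\sqrt n$. The lower bound is proved by averaging over a prior, so it also applies to randomised estimators, such as draws from a generalized posterior. The constant $c$ given by the proof is very small.

\begin{theorem}\label{upper}
If $K,d\ge3$ and $n\ge Km$, then for every law $P$ on $\mathbb B_d$,
\[
\E\,P\ell_{\hat\cc}-R^*(P)\ \le\ \E\,(P-P_n)\ell_{\hat\cc}\ \lesssim\ K^{-2/d}\sqrt{\frac{Km}{n}}.
\]
\end{theorem}

These statements concern statistical error only, and not the cost of computing $\hat\cc$. We do not settle the upper bound in dimensions one and two.

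\section{A configuration with many optimal clusterings}\label{sec:conf}
We construct $e^{O(L)}$ points in dimension $O(L)$, together with distinguished clusters of size $L$, called lines. Every point lies on $8^L$ distinguished lines. These lines all have the same cost, and no other cluster is more profitable. Given random signs on the points, a constant fraction of the points can be covered by disjoint lines carrying only plus signs. If the signs perturb the masses of the points, an estimator therefore has to learn about $L$ signs per centre, whereas the construction of \citet{BLL} hides about one.

The counting of divisor classes below follows \citet{ABV}. Passing to a residue class rich in light words is in the spirit of the locally dense codes of \citet{DMS}. Algebraic-geometry codes have been used as Euclidean gadgets in hardness proofs by \citet{CK} and \citet{KM}.

\subsection{Preliminaries on function fields}
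Let $Q$ be a power of two and $q=Q^2$. For a divisor $A$ of a function field $F$ with constant field $\F_q$ and genus $g$, put $\mathcal L(A)=\{f\in F^*:\operatorname{div}f+A\ge0\}\cup\{0\}$. We use three standard facts. The first is due to \citet{GS}, and the others are in \citet[Chapters 1 and 5]{St}.
\begin{itemize}
\item[(F1)] For every $j\ge1$ there is such a field with $g\le Q^j$ and at least $(Q-1)Q^j$ rational places.
\item[(F2)] Principal divisors have degree zero. If $\deg A\ge2g-1$, then $\dim\mathcal L(A)=\deg A+1-g$.
\item[(F3)] There are at most $(1+Q)^{2g}$ divisor classes of each degree, and at least $(q^e-(2+7g)q^{e/2})/e$ places of degree $e$.
\end{itemize}

\paragraph{Choice of constants.}
Since $H(x)\sim x\log_2(1/x)$ as $x\to0$, we can fix a power of two $\rho\le1/8$ and a number $\sigma$ with
\begin{equation}\label{sigma}
H(3\rho/2)+3\rho<2\sigma<2H(\rho).
\end{equation}
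Set
\[
\varepsilon=10/Q,\qquad\gamma=(\log_2q)^{-2},\qquad\beta=\gamma^2/400,\qquad\alpha=\rho+\beta .
\]
As $Q\to\infty$, both $(\gamma+\varepsilon)\log_2q$ and $\varepsilon/\beta$ tend to zero. We fix $Q$ large enough, then $B=Q^{j_0+1}/4$ with $j_0$ large enough, and then an integer $r_0$ large enough. All these are universal constants. The only free parameter is $L=q^r$, with $r\ge r_0$.

\begin{lemma}\label{mult}
There are a function field $F$, distinct rational places $P_\infty,P_1,\dots,P_D$, and a subspace $\Lambda\subset\mathcal L((2g+1)P_\infty)$ with $1\in\Lambda$ and $|\Lambda|=L$, such that
\[
D=Bb,\qquad(1-2/B)L/q\le b\le L/q,\qquad 2g+1\le\varepsilon D .
\]
The indices $1,\dots,D$ split into $b$ blocks of size $B$. The functional $x\mapsto x(P_i)$ on $\Lambda$ depends only on the block of $i$, and the functionals of two different blocks are linearly independent.
\end{lemma}
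\begin{proof}
Let $b_0=q^{r-1}=L/q$ and apply (F1) with $j=j_0+2(r-1)$. Then $g\le4Bb_0/Q$, and we may pick $P_\infty$ and $2Bb_0$ other rational places. Draw $x_1,\dots,x_{r-1}$ independently and uniformly from $\mathcal L((2g+1)P_\infty)$. Give each of the $2Bb_0$ places the label in $\F_q^{r-1}$ formed by the values of these functions.

By (F2), the labels are uniform and pairwise independent. By Chebyshev's inequality, a given label occurs fewer than $B$ times with probability at most $2/B$. Hence for some draw there are $b\ge(1-2/B)b_0$ labels occurring at least $B$ times. Keep $B$ places for each of them, and let $\Lambda$ be the span of $1,x_1,\dots,x_{r-1}$.

The kept labels are too many to lie in an affine hyperplane, so $\dim\Lambda=r$. The functionals of two blocks are different and both send $1$ to $1$, so they are independent. Finally $2g+1\le8Bb_0/Q+1\le\varepsilon D$.
\end{proof}

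\subsection{A code with many lines}
Let $a\le\varepsilon D$ be the largest pole order at $P_\infty$ of an element of $\Lambda$. A nonzero $x\in\Lambda$ vanishes at no more than $a$ of the $P_i$.

Call a set of indices \emph{balanced} if it has exactly $\rho B$ elements in each block. There are at least $2^{H(\rho)D}(B+1)^{-D/B}$ such sets. The complement of each defines an effective divisor of degree $(1-\rho)D$. By (F3), some family $\mathcal Z$ of these divisors lies in a single class and satisfies
\begin{equation}\label{Z}
|\mathcal Z|\ge2^{H(\rho)D}(B+1)^{-D/B}(1+Q)^{-\varepsilon D}.
\end{equation}
Fix $Z_0\in\mathcal Z$, and for each $Z\in\mathcal Z$ a function $h_Z$ with divisor $Z-Z_0$. Put $V_k=\mathcal L(Z_0+kaP_\infty)$ for $k=0,1,2$. For $f\in V_2$ let $\ev_i(f)=(\tau_if)(P_i)$, where $\tau_i$ is a uniformiser at $P_i$ if $P_i$ occurs in $Z_0$, and $\tau_i=1$ otherwise. The \emph{support} of $f$ is $\{i:\ev_i(f)\neq0\}$, and $\wt(f)$ is its size. Each $h_Z$ lies in $V_0$ and has balanced support.

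For nonzero $f\in V_k$, the divisor $\operatorname{div}f+Z_0+kaP_\infty$ is effective of degree $(1-\rho)D+ka$. It contains $P_i$ exactly when $\ev_i(f)=0$. Therefore
\begin{equation}\label{dist}
\wt(f)\ge\rho D-ka\qquad(f\in V_k,\ f\ne0).
\end{equation}

Let $G$ be a subspace of $\Lambda\times V_1$. For $y=(x,f)\in G$ put $\ev_i(y)=\ev_i(f)$ and $\wt(y)=\wt(f)$. Distinct points $y,y'$ are \emph{adjacent} if $\wt(y-y')\le(\rho+\gamma)D$. For $u\in F$, let
\[
G_u=\{(x,f)\in G:f=ux\}.
\]
A \emph{line} of slope $u$ is a coset of $G_u$. Since $G_u\cap G_{u'}=\{0\}$ for $u\neq u'$, two distinct points lie on at most one line. A slope, or a line with that slope, is \emph{full} if $G_u=\{(x,ux):x\in\Lambda\}$. Full lines have $L$ points, and other lines have at most $L/q$.

\begin{proposition}\label{code}
One can choose $G$ so that the following hold.
\begin{itemize}
\item[(i)] Every nonzero $y\in G$ has $\wt(y)\ge(\rho-\varepsilon)D$. In particular $|G|\le q^D$.
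\item[(ii)] Any two adjacent points lie on a line, and so do any three pairwise adjacent points.
\item[(iii)] Every full slope $u$ belongs to $V_0$ and has $\wt(u)\ge\rho D$.
\item[(iv)] There are a set $\mathcal U$ of $8^L$ slopes and a further slope $u_0$, all full and with balanced supports, and a linear map $\pi:G\to\Lambda$ such that $\pi(x,u_0x)=x$ for all $x\in\Lambda$ and $\pi=0$ on $G_u$ for all $u\in\mathcal U$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $e=\lceil\sigma D/\log_2q\rceil$, so that $e>(\gamma+\varepsilon)D$. Draw a place $\mm$ of degree $e$ uniformly, and then a nonzero element $t$ of its residue field uniformly. Set
\[
G=\{(x,f)\in\Lambda\times V_1:\ f(\mm)=t\,x(\mm)\}.
\]
By (F3) there are at least $q^e/(2e)$ choices of $\mm$. A nonzero $f\in V_2$ vanishes at no more than $D/e$ of them. Hence
\begin{equation}\label{hash}
\mathbb P\big(f(\mm)=0\big)\le2Dq^{-e}\qquad(f\in V_2,\ f\ne0).
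\end{equation}

\emph{Properties (i) and (iii).} These hold for every draw. As $e>a$, no nonzero $x\in\Lambda$ vanishes at $\mm$. A nonzero $(x,f)\in G$ thus has $f\neq0$, and (i) follows from \eqref{dist}. Let $u$ be full. Taking $x=1$ gives $u\in V_1\setminus\{0\}$. Taking $x$ with a pole of order $a$ shows that $u$ has no pole at $P_\infty$. So $u\in V_0$, and \eqref{dist} gives (iii).

\emph{Property (ii).} Write $\rho'=\rho+\gamma$. If $(0,f)\in G$ and $f\neq0$, then $f$ vanishes at $\mm$, so the argument for \eqref{dist} gives $\wt(f)\ge\rho D-a+e>\rho'D$. The difference $(x,f)$ of two adjacent points therefore has $x\ne0$, and lies in $G_{f/x}$.

Call a pair $(x_1,f_1),(x_2,f_2)$ of elements of $(\Lambda\setminus\{0\})\times V_1$ \emph{bad} if $f_1x_2\ne f_2x_1$ and each of $f_1$, $f_2$, $f_1-f_2$ has weight at most $\rho'D$. Property (ii) holds as soon as $G$ contains no bad pair.

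An index in the support of $f_1$ or $f_2$ lies in at least two of the three supports. For a bad pair, the union of the supports thus has at most $3\rho'D/2$ elements. This leaves at most $2^{(H(3\rho'/2)+3\rho')D}$ choices for the two supports. By \eqref{dist} and the Singleton bound, at most $q^{(\gamma+\varepsilon)D+1}$ elements of $V_1$ have a given support of size at most $\rho'D$.

If a bad pair lies in $G$, then the nonzero function $f_1x_2-f_2x_1\in V_2$ vanishes at $\mm$, and $t=f_1(\mm)/x_1(\mm)$. By \eqref{hash} this has probability at most $4Dq^{-2e}$. So (ii) fails with probability at most
\[
4DL^2\,q^{2(\gamma+\varepsilon)D+2}\;2^{(H(3\rho'/2)+3\rho'-2\sigma)D},
\]
which is exponentially small in $D$ by \eqref{sigma} and the choice of $Q$.

\emph{Property (iv).} Each $h_Z$ with $h_Z(\mm)=t$ is a full slope. Let $\mathcal N$ be the number of these. Since $h_Z(\mm)\neq0$, we have $\E\mathcal N=|\mathcal Z|/(q^e-1)$. By \eqref{Z} this is at least $2^{2c_0D}$, where $c_0=(H(\rho)-\sigma)/3$. Applying \eqref{hash} to $h_Z-h_{Z'}$ gives $\E\mathcal N^2\le3D(\E\mathcal N)^2$. By the Paley-Zygmund inequality, $\mathcal N\ge\E\mathcal N/2$ with probability at least $1/(12D)$. We fix a draw for which this and (ii) both hold.

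Let $u_0$ be one of these $\mathcal N$ slopes. For any other one $u$, the support of $u-u_0$ has at least $\rho D>a$ elements. It therefore contains a set $I$ of $r$ indices on which evaluation $\Lambda\to\F_q^I$ is bijective. There are at most $(qD)^r$ possibilities for $I$ together with the values $v_i=\ev_i(u)$, $i\in I$. Since $r=O(\log D)$ and $L\le2qD/B$, at least $2^{c_0D}\ge8^L$ slopes share the same possibility. Let $\mathcal U$ consist of $8^L$ of them. Define $\pi(x,f)$ as the element of $\Lambda$ whose value at $P_i$ is
\[
\frac{\ev_i(f)-v_i\,x(P_i)}{\ev_i(u_0)-v_i}\qquad(i\in I).
\]
This map has the required properties.
\end{proof}

\subsection{The Euclidean embedding}
Let $\phi:\F_q\to\R^q$ list the vertices of a regular simplex: unit vectors with sum zero and pairwise scalar products $-1/(q-1)$. Put $\Phi(y)=D^{-1/2}(\phi(\ev_i(y)))_{i\le D}$. Then
\begin{equation}\label{ham}
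\Vert\Phi(y)\Vert=1,\qquad\Vert\Phi(y)-\Phi(y')\Vert^2\ge2\wt(y-y')/D .
\end{equation}

Consider a full line $\{y_0+(x,ux):x\in\Lambda\}$, and let $\bar\Phi$ be the mean of $\Phi$ on it. Outside the support of $u$, the symbol $\ev_i$ is constant on the line. On the support it takes each value equally often, because $1\in\Lambda$. The Gram matrix of the vectors $\Phi-\bar\Phi$ on the line is therefore
\[
\Sigma_u(x,x')=\frac1D\sum_{i:\,\ev_i(u)\ne0}\big\langle\phi(x(P_i)),\phi(x'(P_i))\big\rangle .
\]
Its diagonal entries equal $\wt(u)/D$, and its other entries lie in $[-\varepsilon,\varepsilon]$.

The $i$th summand, as a matrix, is $L/(q-1)$ times the orthogonal projection of $\R^\Lambda$ onto the centred functions of $x(P_i)$. By Lemma \ref{mult}, the projections of different blocks have orthogonal ranges. Since $u_0$ has balanced support, the largest eigenvalue of $\Sigma_{u_0}$ is $\rho L/(b(q-1))\le\alpha$. Hence there is a map $\psi:\Lambda\to\R^L$ with Gram matrix $\alpha I-\Sigma_{u_0}$. It satisfies $\Vert\psi(x)\Vert^2=\beta$, and $|\langle\psi(x),\psi(x')\rangle|\le\varepsilon$ for $x\ne x'$. We place the point $y\in G$ at
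\[
z_y=\big(\Phi(y),\,\psi(\pi(y)),\,0\big)\in\R^{qD+L+1}.
\]

Two kinds of lines will be used. The \emph{cheap} lines are those with slope in $\mathcal U$. On such a line $\pi$ is constant, so every point is at squared distance exactly $\rho$ from the mean of the line.

The \emph{default} lines are those with slope $u_0$. They partition $G$. On a default line, the vectors $z_y-(\bar\Phi,0,0)$ are orthogonal with squared norm $\alpha$. We give every point mass one, and attach to each default line an \emph{anchor} of mass $W=L/\beta$, located at
\[
\omega=\big(\bar\Phi,\,0,\,\sqrt{\alpha/W}\big).
\]
Let $S$ be any subset of that line. Orthogonality gives
\begin{equation}\label{tie}
\min_c\Big\{W\Vert\omega-c\Vert^2+\sum_{y\in S}\Vert z_y-c\Vert^2\Big\}
=\alpha(|S|+1)-\frac{\alpha(|S|+W)}{|S|+W}=\alpha|S| .
\end{equation}
The minimiser is at squared distance $\alpha-\alpha/(|S|+W)$ from each point of $S$.

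All points and anchors have norm at most $2$. With $C_0=2B$, the dimension is at most $C_0L$, and $|G|\le\exp(C_0L)$.

\section{Proof of Theorem \ref{main}}\label{sec:low}
For $\eta\le1$, the ball $\mathbb B_d$ has an $\eta$-net of size at most $(3/\eta)^d$. So one fixed codebook has loss at most $9K^{-2/d}$ everywhere. Together with Theorem \ref{upper}, this gives the upper bound. The lower bound takes four steps.

\subsection{A crowded ball contains only one line}
For a nonempty $S\subset G$, let $\bar z_S$ be the mean of the $z_y$ over $S$, and let $\Var(S)$ be the mean of $\Vert z_y-\bar z_S\Vert^2$. The latter is half the mean squared distance over all ordered pairs. By \eqref{ham} and Proposition \ref{code}(i),
\begin{equation}\label{var}
\Var(S)\ge(\rho-\varepsilon)(1-1/|S|),
\end{equation}
and this already holds for the coordinates $\Phi$ alone.

\begin{lemma}\label{ball}
Let $|S|\ge L/3$. If some $c$ satisfies $\Vert z_y-c\Vert^2\le\rho+4\beta$ for all $y\in S$, then $S$ is contained in a full line.
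\end{lemma}
\begin{proof}
We have $\Var(S)+\Vert c-\bar z_S\Vert^2\le\rho+4\beta$, and $\Var(S)\ge\rho-\beta$ by \eqref{var}. So $\Vert c-\bar z_S\Vert^2\le5\beta$. For every $y\in S$,
\begin{align*}
\frac1{|S|}\sum_{y'\in S}\Vert z_y-z_{y'}\Vert^2&=\Vert z_y-\bar z_S\Vert^2+\Var(S)\\
&\le\big(\sqrt{\rho+4\beta}+\sqrt{5\beta}\big)^2+\rho+4\beta\le2\rho+3\sqrt\beta .
\end{align*}
Let $\theta$ be the fraction of $S$ that is neither equal nor adjacent to $y$. By \eqref{ham}, the left side is at least $2(\rho-\beta)+2\gamma\theta$. Hence $\theta\le2\sqrt\beta/\gamma=1/10$.

Pick two adjacent points of $S$. By Proposition \ref{code}(ii), the line $\mathfrak l$ through them contains all their common neighbours, and thus at least $4/5$ of $S$. Suppose that $y\in S\setminus\mathfrak l$. Then $y$ has a neighbour $y'\in S\cap\mathfrak l$, and $y,y'$ have a common neighbour $y''\in S\cap\mathfrak l$. These three points lie on a line, which must be $\mathfrak l$, a contradiction. So $S\subset\mathfrak l$, and $\mathfrak l$ is full because $L/3>L/q$.
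\end{proof}

\subsection{Bounding the gain of a centre}
Define the gain of a centre $c$ by
\[
\Gamma(c)=\sum_{y\in G}\big(\alpha-\Vert z_y-c\Vert^2\big)_+ .
\]
The next lemma is a dual certificate of the kind used in facility location \citep{JV}. Like Lemma \ref{ball}, it holds for $c$ in any Euclidean space containing the configuration.

\begin{lemma}\label{gain}
Every $c$ satisfies $\Gamma(c)\le\beta L$. If $\Vert c-\omega\Vert\le\beta$ for an anchor $\omega$, then this anchor is unique and $\Gamma(c)\le W\Vert c-\omega\Vert^2$.
\end{lemma}
\begin{proof}
Let $S=\{y:\Vert z_y-c\Vert^2<\alpha\}$. For the first claim we may assume that $S$ is nonempty, so that $\Gamma(c)\le|S|(\alpha-\Var(S))$. If $|S|<L/3$, then \eqref{var} gives $\Gamma(c)\le|S|(\beta+\varepsilon)+1\le\beta L$. Otherwise, by Lemma \ref{ball}, $S$ lies in a full line $\mathfrak l$, of slope $u$ say.

Suppose that $\pi$ does not vanish on $G_u$. Then $\pi$ takes each value at most $L/q\le3|S|/q$ times on $\mathfrak l$. The coordinates $\psi$ thus contribute at least $\beta-3\beta/q-\varepsilon$ to $\Var(S)$. With \eqref{var} for the coordinates $\Phi$, we get
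\[
\alpha-\Var(S)\le2\varepsilon+3\beta/q+3/L\le\beta ,
\]
and so $\Gamma(c)\le\beta L$.

Suppose instead that $\pi$ vanishes on $G_u$. The vectors $v_y=z_y-\bar z_{\mathfrak l}$, $y\in\mathfrak l$, then have Gram matrix $\Sigma_u$. They sum to zero, and their common squared norm lies in $[\rho,1]$ by Proposition \ref{code}(iii). Therefore
\[
\Gamma(c)\le\beta|S|+\frac1{|S|}\Big\Vert\sum_{y\in\mathfrak l\setminus S}v_y\Big\Vert^2
\le\beta|S|+\frac3L(L-|S|)(1+\varepsilon L)\le\beta L .
\]

Now let $\Vert c-\omega\Vert\le\beta$. Every point of the default line of $\omega$ is at squared distance at most $(\sqrt{\alpha+\alpha/W}+\beta)^2\le\rho+4\beta$ from $c$. By Lemma \ref{ball}, no other point is within this distance. Hence $\omega$ is unique and $S$ lies in its line. The last claim then follows from \eqref{tie}.
\end{proof}

\subsection{Packing lines in a random set}
A hypergraph is \emph{linear} if two edges share at most one vertex. The next lemma uses the nibble of \citet{Rodl}. See \citet{ABKV} for related results with growing edge size.

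\begin{lemma}\label{pack}
Consider a linear hypergraph on $V$ vertices, with edges of size $L$ and all degrees equal to $8^L$. Give the vertices independent uniform signs. If $L$ is large enough, then with probability at least $1/40$ there are at least $V/(40L)$ disjoint edges carrying only plus signs.
\end{lemma}
\begin{proof}
At most $V/L$ edges can be disjoint. It therefore suffices to build a random family of disjoint positive edges with expected size at least $V/(20L)$.

Let $\kappa=1-1/(2L)$, so that $\kappa^L\ge1/2$. For $0\le j\le L$ put $N_j=2\cdot4^L\kappa^{j(L-1)}\ge2^L$. We construct nested hypergraphs $\mathcal H_j$ with degrees at most $N_j$. Let $N_jw_j$ denote the expected number of edges of $\mathcal H_j$.

The expected number of positive edges is $VN_0/(2L)$. By linearity, the number through a given vertex is at most a binomial variable of mean $N_0$. Deleting at most $V(\sqrt{N_0}+1)$ edges in expectation brings all degrees down to $N_0$. This defines $\mathcal H_0$, with $w_0\ge V/(2L)-2V2^{-L}$.

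Given $\mathcal H_j$, mark each edge independently with probability $p=1/(2LN_j)$. Select the marked edges that meet no other marked edge. An edge is selected with probability at least $p(1-LN_jp)=p/2$, so at least $w_j/(4L)$ edges are selected in expectation. Remove all vertices of marked edges. Each vertex survives with probability at least $1-pN_j=\kappa$. We make this probability exactly $\kapp$ by removing vertices with additional independent coins.

By linearity, an edge keeps all its vertices with probability $\kappa^L(1-p)^{1-L}\ge\kappa^L$. For a vertex $v$, let $Y_v$ count the edges $E\ni v$ such that no vertex of $E\setminus\{v\}$ is removed by its coin or by a marked edge other than $E$. The new degree of $v$ is at most $Y_v$, and
\[
\E Y_v\le N_j\big(\kappa/(1-p)\big)^{L-1}\le N_{j+1}+1 .
\]
At most $LN_j$ coins affect $Y_v$, each by at most one. The mark of an edge $E'$ changes $Y_v$ by at most a number $c_{E'}\le L$, with $\sum_{E'}c_{E'}\le LN_j^2$. By the Efron-Stein inequality, the variance of $Y_v$ is at most $LN_j/4+pL^2N_j^2\le LN_j$. So deleting at most $V(\sqrt{LN_j}+2)$ surviving edges in expectation brings all degrees down to $N_{j+1}$. This defines $\mathcal H_{j+1}$, with
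\[
w_{j+1}\ge\kappa w_j-6V\sqrt L\,2^{-L/2}.
\]
For large $L$, it follows that $w_j\ge V/(5L)$ for all $j<L$. The edges selected in these $L$ rounds are disjoint, and their expected number is at least $V/(20L)$.
\end{proof}

\subsection{Assembling the elements}
Theorem 1 of \citet{BLL}, rescaled to the unit ball, states that $\mathcal M(n,K,d)\gtrsim\sqrt{K^{1-4/d}/n}$ whenever $K\ge3$ and $n\ge C_1K$, with $C_1$ universal. As $\mathcal M$ is nonincreasing in $n$, this proves the lower bound when $m$ is bounded. We may thus assume that $m$ exceeds a large constant. Let $L$ be the largest power of $q$ with $C_0L\le m$. Then $L\gtrsim m$, the configuration fits in $\R^d$, and $|G|\le K$.

\paragraph{The family of distributions.}
Take $\lfloor KL/(2|G|)\rfloor$ copies of the configuration, and let $Y$ be the set of all their points, anchors excluded. The number $|Y|/L$ of anchors lies in $[K/4,K/2]$. Put
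\[
K'=\lfloor|Y|/(40L)\rfloor\ge|Y|/(50L),
\]
and add isolated anchors of mass $W$ until there are exactly $K-K'$ anchors.

By a volume argument, the ball of radius $1/2$ contains $K$ sites at mutual distance at least $K^{-1/d}/2$. Scale the copies by $K^{-1/d}/20$, and put each copy and each isolated anchor at its own site. Everything then lies in $\mathbb B_d$. We compute in the original units, in which the sites are at least $10$ apart, and multiply by $K^{-2/d}/400$ at the end. At this spacing, Lemma \ref{gain} remains true with $\Gamma$ summed over $Y$.

For $\xi\in\{-1,1\}^Y$ and $0<\delta\le1/2$, let $\mu_\xi$ give mass $1+\delta\xi_y$ to $z_y$ and mass $W$ to each anchor. Its total mass is at most $(2+4/\beta)|Y|$. Let $P_\xi$ be the normalised measure, and let $P_0$ be the one obtained with $\delta=0$.

\paragraph{The cost of an arbitrary codebook.}
Put $g_\cc(y)=(\alpha-\ell_\cc(z_y))_+\in[0,1]$. We claim that
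\begin{equation}\label{dual}
\sum_{y\in Y}g_\cc(y)-W\sum_\omega\ell_\cc(\omega)\le\beta LK'.
\end{equation}
The first sum is at most $\sum_j\Gamma(c_j)$. Suppose that exactly $k$ anchors have their nearest centre within distance $\beta$. By Lemma \ref{gain}, these $k$ centres are distinct, and each gains no more than its anchor pays. The other $K-k$ centres gain at most $\beta L$ each. The other $K-K'-k$ anchors pay at least $W\beta^2=\beta L$ each. This proves \eqref{dual}. Since $\ell_\cc(z_y)\ge\alpha-g_\cc(y)$, we obtain
\begin{equation}\label{any}
\mu_\xi\ell_\cc\ge\alpha\sum_y(1+\delta\xi_y)-\beta LK'-\delta\langle\xi,g_\cc\rangle .
\end{equation}

\paragraph{The cost of the best codebook.}
Call $\xi$ \emph{good} if there are $K'$ disjoint cheap lines on which $\xi=1$. By Lemma \ref{pack}, a uniformly drawn $\xi$ is good with probability at least $1/40$.

For good $\xi$, put a centre at the mean of each of these $K'$ lines. Group every other point with its anchor, and use the minimiser in \eqref{tie} as the centre of that group. This takes $K$ centres. With unperturbed masses, the cost of this assignment is exactly $\alpha|Y|-\beta LK'$. The $LK'$ points on the chosen lines pay $\alpha-\beta$ each, and the other points pay between $\alpha-1/W$ and $\alpha$. Hence
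\begin{equation}\label{best}
\inf_\cc\mu_\xi\ell_\cc\le\alpha\sum_y(1+\delta\xi_y)-\beta LK'-\delta\big(\beta LK'-|Y|/W\big).
\end{equation}
We have $\beta LK'-|Y|/W\ge\beta|Y|/100$. Combining \eqref{any} and \eqref{best}, every $\xi$ and $\cc$ satisfy
\begin{equation}\label{excess}
\mu_\xi\ell_\cc-\inf_{\cc'}\mu_\xi\ell_{\cc'}\ge\delta\Big(\frac{\beta|Y|}{100}\,1_{\{\xi\text{ good}\}}-|\langle\xi,g_\cc\rangle|\Big).
\end{equation}

\paragraph{The information in the sample.}
Draw $\xi$ uniformly, then $n$ observations from $P_\xi$, and let $\tilde\cc$ be any estimator. Compare this experiment with the one where the observations come from $P_0$, independently of $\xi$. As $|dP_\xi/dP_0-1|\le4\delta$, the divergence of the first from the second is at most $16n\delta^2$. In the second experiment, Hoeffding's lemma gives $\E\exp(\lambda|\langle\xi,g_{\tilde\cc}\rangle|)\le2\exp(\lambda^2|Y|/2)$ for all $\lambda>0$. By the Donsker-Varadhan inequality, in the first experiment
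\[
\E|\langle\xi,g_{\tilde\cc}\rangle|\le\sqrt{2|Y|\,(16n\delta^2+\log2)} .
\]
Choose $\delta=\min\{1/2,\,10^{-5}\beta\sqrt{|Y|/n}\}$. Since $|Y|$ is large, the right side is at most $\beta|Y|/8000$. The left side of \eqref{excess} at $\cc=\tilde\cc$ thus has expectation at least $\delta\beta|Y|/8000$. Dividing by the total mass and restoring the scale,
\[
\mathcal M(n,K,d)\gtrsim K^{-2/d}\delta\gtrsim K^{-2/d}\min\big\{1,\sqrt{Km/n}\big\},
\]
because $|Y|\ge KL/4\gtrsim Km$. \qed

\section{Proof of Theorem \ref{upper}}\label{sec:up}
The notation of this section is independent of Sections \ref{sec:conf} and \ref{sec:low}. Write $R^*=R^*(P)$ and $\Delta=\E(P-P_n)\ell_{\hat\cc}$. Since $\E P_n\ell_{\hat\cc}\le R^*$, the excess risk is at most $\Delta$, and in particular $\Delta\ge0$.

Let $P_n'$ be the empirical measure of an independent sample $X_1',\dots,X_n'$, and put $\bar P=(P_n+P_n')/2$. We have $\Delta=\E(P_n'-P_n)\ell_{\hat\cc}$ and $\E\bar P\ell_{\hat\cc}=\E P_n\ell_{\hat\cc}+\Delta/2$. Moreover $\E\inf_\cc\bar P\ell_\cc\ge\E P_n\ell_{\hat\cc}$. Therefore
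\begin{equation}\label{loc}
\E\bar P\ell_{\hat\cc}\le R^*+\Delta/2,\qquad\E\big(\bar P\ell_{\hat\cc}-\inf_\cc\bar P\ell_\cc\big)\le\Delta/2 .
\end{equation}

\subsection{Initial PAC-Bayesian bound}
We use the following transductive bound, in the manner of \citet{Catoni}. Chaining such bounds goes back to \citet{AB}.

\begin{lemma}\label{pac}
Let $\zeta$ be drawn from a posterior $\hat\Pi$ depending on both samples. Let $\Pi$ be a prior depending only on the unordered pairs $\{X_i,X_i'\}$. For any uniformly bounded family of functions $g_\zeta$,
\[
\E(P_n'-P_n)g_\zeta\le\sqrt{\frac8n\;\E\KL(\hat\Pi,\Pi)\;\E\bar Pg_\zeta^2}.
\]
\end{lemma}
\begin{proof}
Given the unordered pairs, their orders are independent and uniform. For fixed $g$ and $\lambda>0$, Hoeffding's lemma shows that $\exp(\lambda(P_n'-P_n)g-2\lambda^2\bar Pg^2/n)$ has conditional expectation at most one. Integrate against $\Pi$, then apply the Donsker-Varadhan and Jensen inequalities. This gives
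\[
\E(P_n'-P_n)g_\zeta\le\E\KL(\hat\Pi,\Pi)/\lambda+2\lambda\,\E\bar Pg_\zeta^2/n ,
\]
and it remains to optimise in $\lambda$.
\end{proof}

\subsection{Control of $\Delta$ in low dimension}
Put $\varrho=3K^{-1/d}$, so that $R^*\le\varrho^2$. For $s\ge0$ let $\eta_s=2^{-s}$, and fix an $\eta_s$-net of $\mathbb B_d$ of size at most $(3/\eta_s)^d=K(\varrho/\eta_s)^d$. For $s=0$ take the net $\{0\}$. Round $\hat\cc$ to a subset $C_s$ of the $s$th net, and set
\[
F_s(x)=\big(\operatorname{dist}(x,C_s)-\eta_s\big)_+^2 .
\]
On $\mathbb B_d$ we have $F_0=0$ and $0\le\ell_{\hat\cc}-F_s\le4\eta_s\sqrt{\ell_{\hat\cc}}$. Hence $\ell_{\hat\cc}=\sum_{s\ge1}(F_s-F_{s-1})$ uniformly, and $(F_s-F_{s-1})^2\le64\eta_s^2\ell_{\hat\cc}$.

Since $|C_s|\le K$, the logarithm of the number of possible sets $C_s$ is at most
\[
h_s=\begin{cases}K(\varrho/\eta_s)^d&\text{if }\eta_s\ge\varrho,\\ K\big(1+d\log(\varrho/\eta_s)\big)&\text{otherwise.}\end{cases}
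\]
This sequence is increasing. Because $d\ge3$, the terms $\eta_s\sqrt{h_s}$ decay geometrically on both sides of the scale $\varrho$, and $\sum_s\eta_s\sqrt{h_s}\lesssim\varrho\sqrt{Kd}$. Apply Lemma \ref{pac} to each increment, with the uniform prior on pairs $(C_{s-1},C_s)$. By \eqref{loc},
\[
\Delta\lesssim\varrho\sqrt{\frac{Kd}n}\,\sqrt{\varrho^2+\Delta}.
\]
Consequently
\begin{equation}\label{low}
\Delta\lesssim K^{-2/d}\sqrt{Kd/n}\qquad\text{for }n\ge Kd .
\end{equation}

\subsection{Control of $\Delta$ in high dimension}
Let $\tau=\sqrt{K\log K/n}\le1$. For each $\eta\in(0,1]$ we build a random approximation $F_\eta$ of $\ell_{\hat\cc}$. It combines sampled centroids \citep{IKI} with Gaussian perturbations \citep{AC}.

Partition $\R^d$ into the Voronoi cells of $\hat\cc$, breaking ties by index. Let $p_j$ and $b_j$ be the mass and the mean of the $j$th cell under $\bar P$, with $b_j=0$ if $p_j=0$. Moving each centre to the mean of its cell shows that
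\[
\sum_jp_j\Vert\hat c_j-b_j\Vert^2\le\bar P\ell_{\hat\cc}-\inf_\cc\bar P\ell_\cc .
\]
Draw a pool of $M=\lceil K/\eta\rceil$ independent points from $\bar P$. Let $c_j'$ be the mean of the $M_j$ pool points in the $j$th cell, or $0$ if there are none. Given the samples, $\E\Vert c_j'-b_j\Vert^2\le\E[2/(1+M_j)]\le2/(Mp_j)$. With \eqref{loc}, this yields
\begin{equation}\label{pool}
\E\sum_jp_j\Vert\hat c_j-c_j'\Vert^2\le\Delta+4\eta .
\end{equation}

Call $j$ \emph{light} if $p_j<\sqrt\eta/K$. Put $t_j=\eta^{3/4}$ for light $j$, and $t_j=\eta$ otherwise. Let $A^2=\log(2K/\eta^2)$, and draw $\tilde c_j$ from the Gaussian law with mean $\hat c_j$ and covariance $(t_j/A)^2I$. Let $r_j$ be $\Vert\hat c_j\Vert^2$ rounded up to a multiple of $\eta$. Define $F_\eta(x)$ by clipping to $[0,4]$ the quantity
\[
\min_j\big\{\Vert x\Vert^2-2\langle x,\tilde c_j\rangle+r_j+4t_j\big\}.
\]
Fix $x\in\mathbb B_d$. With probability at least $1-\eta^2$, we have $|\langle x,\tilde c_j-\hat c_j\rangle|\le2t_j$ for all $j$. In that case $0\le F_\eta(x)-\ell_{\hat\cc}(x)\le9t_j$, where $j$ is the cell of $x$. The light cells have total mass at most $\sqrt\eta$, so
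\begin{equation}\label{approx}
\E\bar P(F_\eta-\ell_{\hat\cc})^2\lesssim\eta^2 .
\end{equation}

The parameter $\zeta$ consists of the pool, the cell labels of its points, the set of light indices, the $r_j$ and the $\tilde c_j$. The prior draws the pool from $\bar P$. It draws the labels, the light set and the $r_j$ uniformly. Finally it draws $\tilde c_j$ from the Gaussian law with mean $c_j'$ and covariance $(t_j/A)^2I$. Then
\[
\E\KL(\hat\Pi,\Pi)\le M\log K+K\log\frac6\eta+\frac{A^2}2\,\E\sum_j\frac{\Vert\hat c_j-c_j'\Vert^2}{t_j^2}.
\]
The light indices contribute at most $4K\eta^{-3/2}$ to the last expectation. By \eqref{pool}, the others contribute at most $K\eta^{-5/2}(\Delta+4\eta)$. As $A^2\lesssim\eta^{-1/4}\log K$,
\begin{equation}\label{kl}
\E\KL(\hat\Pi,\Pi)\lesssim K\log K\,\big(\eta^{-7/4}+\Delta\,\eta^{-11/4}\big).
\end{equation}

\subsection{End of the proof}
Choose $S$ with $\tau/2<\eta_S\le\tau$, where $\eta_s=2^{-s}$. Given the samples, construct $F_{\eta_0},\dots,F_{\eta_S}$ independently, and write
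\[
\ell_{\hat\cc}=F_{\eta_0}+\sum_{s=1}^S(F_{\eta_s}-F_{\eta_{s-1}})+(\ell_{\hat\cc}-F_{\eta_S}).
\]
By \eqref{approx}, the last term contributes $O(\tau)$ to $\Delta$. Apply Lemma \ref{pac} to each of the other terms, with product priors. By \eqref{approx} and \eqref{kl},
\[
\Delta\lesssim\tau+\tau\sum_{s=0}^S\big(\eta_s^{1/8}+\sqrt\Delta\,\eta_s^{-3/8}\big)\lesssim\tau+\tau^{5/8}\sqrt\Delta .
\]
Hence $\Delta\lesssim\tau+\tau^{5/4}\lesssim\tau$. When $d\ge\log K$ we have $K^{-2/d}\ge\exp(-2)$, so this is the required bound. When $d<\log K$, the required bound is \eqref{low}. \qed

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2003)]{ABKV} N.~Alon, B.~Bollob\'as, J.~H. Kim and V.~H. Vu. Economical covers with geometric applications. \emph{Proc. London Math. Soc.}, 86, 2003.
\bibitem[Antos(2005)]{Antos} A.~Antos. Improved minimax bounds on the test and training distortion of empirically designed vector quantizers. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
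\bibitem[Appert and Catoni(2021)]{AC} G.~Appert and O.~Catoni. New bounds for $k$-means and information $k$-means. arXiv:2101.05728, 2021.
\bibitem[Ashikhmin et~al.(2001)]{ABV} A.~Ashikhmin, A.~Barg and S.~Vl\u adu\c t. Linear codes with exponentially many light vectors. \emph{J. Combin. Theory Ser. A}, 96, 2001.
\bibitem[Audibert and Bousquet(2007)]{AB} J.-Y. Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.}, 8, 2007.
\bibitem[Bartlett et~al.(1998)]{BLL} P.~L. Bartlett, T.~Linder and G.~Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Trans. Inform. Theory}, 44, 1998.
\bibitem[Biau et~al.(2008)]{BDL} G.~Biau, L.~Devroye and G.~Lugosi. On the performance of clustering in Hilbert spaces. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
\bibitem[Catoni(2007)]{Catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes, 2007.
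\bibitem[Chr\'etien and Guedj(2019)]{CG} S.~Chr\'etien and B.~Guedj. Revisiting clustering as matrix factorisation on the Stiefel manifold. arXiv:1903.04479, 2019.
\bibitem[Cohen-Addad and Karthik(2019)]{CK} V.~Cohen-Addad and Karthik~C.~S. Inapproximability of clustering in $L_p$ metrics. In \emph{FOCS}, 2019.
\bibitem[Cohen-Addad et~al.(2025)]{CLS} V.~Cohen-Addad, S.~Lattanzi and C.~Schwiegelshohn. Almost optimal PAC learning for $k$-means. In \emph{STOC}, 2025.
\bibitem[Csik\'os et~al.(2019)]{CMK} M.~Csik\'os, N.~H. Mustafa and A.~Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem[Dumer et~al.(2003)]{DMS} I.~Dumer, D.~Micciancio and M.~Sudan. Hardness of approximating the minimum distance of a linear code. \emph{IEEE Trans. Inform. Theory}, 49, 2003.
\bibitem[Eisenstat and Angluin(2007)]{EA} D.~Eisenstat and D.~Angluin. The VC dimension of $k$-fold union. \emph{Inform. Process. Lett.}, 101, 2007.
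\bibitem[Fefferman et~al.(2016)]{FMN} C.~Fefferman, S.~Mitter and H.~Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.}, 29, 2016.
\bibitem[Foster and Rakhlin(2019)]{FR} D.~J. Foster and A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
\bibitem[Garcia and Stichtenoth(1996)]{GS} A.~Garcia and H.~Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory}, 61, 1996.
\bibitem[Inaba et~al.(1994)]{IKI} M.~Inaba, N.~Katoh and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{SoCG}, 1994.
\bibitem[Jain and Vazirani(2001)]{JV} K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48, 2001.
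\bibitem[Karthik and Manurangsi(2020)]{KM} Karthik~C.~S. and P.~Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. \emph{Combinatorica}, 40, 2020.
\bibitem[Levrard(2015)]{Levrard} C.~Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Linder(2002)]{Linder} T.~Linder. Learning-theoretic methods in vector quantization. In \emph{Principles of Nonparametric Learning}. Springer, 2002.
\bibitem[Linder et~al.(1994)]{LLZ} T.~Linder, G.~Lugosi and K.~Zeger. Rates of convergence in the source coding theorem, in empirical quantizer design, and in universal lossy source coding. \emph{IEEE Trans. Inform. Theory}, 40, 1994.
\bibitem[Pollard(1981)]{Pollard} D.~Pollard. Strong consistency of $k$-means clustering. \emph{Ann. Statist.}, 9, 1981.
\bibitem[R\"odl(1985)]{Rodl} V.~R\"odl. On a packing and covering problem. \emph{European J. Combin.}, 6, 1985.
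\bibitem[Stichtenoth(2009)]{St} H.~Stichtenoth. \emph{Algebraic Function Fields and Codes}. Springer, second edition, 2009.
\end{thebibliography}
\end{document}
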